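# Palais–Smale Conditions at Points of Differentiability for Nondifferentiable Variational Integrals

Claude

*Autonomous unpublished manuscript*

We study integrals $\int_\Omega L(x,u,\nabla u)\,dx$ on Sobolev spaces of maps $u:\Omega\subset\mathbb R^N\to\mathbb R^m$, where $L$ is locally Lipschitzian in $(u,\nabla u)$ and has natural growth. For $m<N$ we show that the infimum is attained, and that minimax values above the boundary level are critical, as soon as the Palais–Smale condition holds along smooth functions at which the integral is Fréchet differentiable. More generally, for integrands whose nonsmoothness in $\nabla u$ is confined to a space $V$ of matrices, this principle is valid for the whole class if and only if $V$ contains no matrix of rank $N$. We give applications to equations with a discontinuous flux.

## 1. Introduction

This paper concerns the compactness needed to find critical points of a locally Lipschitzian functional $\Phi$ on a reflexive Banach space $X$. Costa and Gonçalves [11, Theorem 1] proved that a finite infimum $c$ of $\Phi$ is attained under the following condition.

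$(PS)^*_{c,+}$: A sequence $(u_n)$ has a convergent subsequence if $\Phi(u_n)\to c$ and, for some positive $\varepsilon_n,\delta_n\to0$,
$$\Phi(u_n)\le\Phi(u)+\varepsilon_n\|u-u_n\|\quad\text{for }\|u-u_n\|\le\delta_n .$$

Exchanging $\Phi(u)$ and $\Phi(u_n)$ defines $(PS)^*_{c,-}$, and $(PS)^*_c$ means that both conditions hold.

To verify such a condition one must examine points where $\Phi$ has no derivative. The same is true of Chang's condition [5], which uses the generalized gradient $\partial\Phi$, of the weak slope condition [10], of versions with Cerami's weight [4, 16], and of conditions based on the subgradients of Borwein and Preiss [3]. Points of Fréchet differentiability are dense [18], but in general it is not enough to examine them. For instance,
$$\alpha(t)=\inf_{n\ge1}\left(\tfrac1n+|t-4n|\right),\qquad t\in\mathbb R,\tag{1}$$
does not attain its infimum, although $|\alpha'|=1$ wherever $\alpha'$ exists.

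We show that, for variational integrals satisfying a rank condition, the points of nondifferentiability can be discarded. For this class we improve the theorem of [11] in three respects.

* Compactness is required only along smooth functions at which $\Phi$ is Fréchet differentiable and $(1+\|u\|)\|\Phi'(u)\|\to0$.
* The result holds at minimax levels as well as at the infimum.
* The critical point is a strong limit of smooth functions which satisfy the single-valued Euler equation up to an error tending to zero in the dual norm.

The class contains all scalar Lipschitzian integrands of natural growth in dimension $N\ge2$, and the semilinear functionals treated in [11] in every dimension. We also prove that the rank condition cannot be weakened.

The closest earlier results that we know are Clarke's Euler inclusion for Lipschitzian integrands [8] and the convexification theorems for limiting subdifferentials on Lebesgue spaces [13, 14]. A related effect for a nonsmooth semilinear equation appears in [6]. There, convexity arises from convex hulls or weak limits, whereas a Palais–Smale sequence requires derivatives that are small in *norm*. This is why a rank condition appears. Our proof borrows divergence-free laminates from compensated compactness [17, 19], the idea of prescribing a gradient off a small set from Alberti [1], and finite-dimensional probes from [15].

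Section 2 describes the setting, states the results and compares the compactness conditions. Section 3 treats two Dirichlet problems. The results of Section 2 are proved in Section 4.

## 2. Variational Framework: Main Results

Let $\Omega\subset\mathbb R^N$ be a bounded smooth domain and $1<p<\infty$. Let $X$ be $W_0^{1,p}(\Omega;\mathbb R^m)$ or $W^{1,p}(\Omega;\mathbb R^m)$. Fix $q\in(1,\infty)$ such that $X\subset L^q$ continuously; the critical exponent is allowed. Write $\mathbb M$ for the space of $m\times N$ matrices, with scalar product $A:P$, and $y=(s,P)\in\mathbb R^m\times\mathbb M=\mathbb R^d$. We consider
$$\Phi(u)=\int_\Omega L(x,u,\nabla u)\,dx$$
under the following hypothesis.

**(L1)** $L$ is Borel, $L(\cdot,0)\in L^1$, and each $L(x,\cdot)$ is locally Lipschitzian. Wherever its gradient $\nabla L=(L_s,L_P)$ exists,
$$|L_s|\le e^{1/q'},\qquad |L_P|\le e^{1/p'},\qquad e(x,y)=a(x)+b(|s|^q+|P|^p),$$
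where $1\le a\in L^1(\Omega)$ and $b>0$.

A linear subspace $V\subset\mathbb M$ records the directions in which $L_P$ may jump.

**(L2)** Wherever $\nabla L$ exists, the $V^\perp$-component of $L_P$ equals a function $H(x,y)$ which is continuous in $y$ and satisfies
$$|H(x,s,P+B)-H(x,s,P)|\le\omega(|B|)\,e(x,s,P)^{1/p'}\quad(B\in V,\ |B|\le1),$$
with $\omega$ nondecreasing and $\omega(0+)=0$.

The rank condition is:

**(R)** Every matrix in $V$ has rank less than $N$.

**Remarks.** (1) For $V=\mathbb M$, (L2) is void and (R) says $m<N$. Thus, when $m<N$, only (L1) is needed.

(2) For $V=\{0\}$, (R) always holds and (L2) asks that $L_P$ be continuous in $y$. This covers $L=\frac12|P|^2-G(x,s)$.

(3) (L2) holds, with $e$ enlarged if necessary, when $L-|P|^p/p$ depends on $P$ only through its projection on $V$. For $m=N=3$ the skew matrices satisfy (R), while the multiples of the identity do not. So $L$ may be nonsmooth in $\operatorname{curl}u$, but nonsmoothness in $\operatorname{div}u$ is excluded.

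Fix **any** Borel set $\mathcal R\subset\Omega\times\mathbb R^d$ of full measure such that, for $(x,y)\in\mathcal R$, the function $L(x,\cdot)$ is differentiable at $y$ and $y$ is a Lebesgue point of $\nabla L(x,\cdot)$. Such sets exist by the theorems of Rademacher, Lebesgue and Fubini, and can be chosen to avoid any given null set. Put
$$\mathcal D=\{v\in X\cap C^\infty(\overline\Omega):\ (x,v(x),\nabla v(x))\in\mathcal R\ \text{ for a.e. }x\}.$$
By Lemma 7 below, $\Phi$ is Lipschitzian on bounded sets, $\mathcal D$ is dense, and at each $v\in\mathcal D$ there is a Fréchet derivative
$$\langle\Phi'(v),\varphi\rangle=\int_\Omega L_s(x,v,\nabla v)\cdot\varphi+L_P(x,v,\nabla v):\nabla\varphi\,dx.\tag{2}$$
Our compactness condition is the following.

$(PS)^{\mathcal D}_c$: Every sequence $(u_n)\subset\mathcal D$ with
$$\Phi(u_n)\to c,\qquad(1+\|u_n\|)\,\|\Phi'(u_n)\|_{X^*}\to0\tag{3}$$
has a convergent subsequence.

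As usual, $u$ is *critical* if $0\in\partial\Phi(u)$. We use the standard calculus of $\partial\Phi$ and of the generalized directional derivative $\Phi^0$ from [9].

**Theorem 1.** *Assume (L1), (L2), (R), and let $c=\inf_X\Phi$ be finite.*

(i) *If $\Phi(u)<c+\varepsilon$ and $\lambda>0$, there is $v\in\mathcal D$ with*
$$\Phi(v)<c+\varepsilon,\qquad\|v-u\|<\lambda,\qquad\|\Phi'(v)\|<\varepsilon/\lambda .$$

(ii) *If $(PS)^{\mathcal D}_c$ holds, every minimizing sequence has a subsequence converging to a minimizer. In particular, $c$ is attained.*

Part (i) is Ekeland's statement for differentiable functionals [12], obtained here without assuming differentiability.

For the minimax version, let $K$ be a compact metric space, $K_0\subset K$ a closed and possibly empty subset, and $\gamma_0\in C(K_0,X)$. Put
$$\Gamma=\{\gamma\in C(K,X):\gamma|_{K_0}=\gamma_0\},\qquad c=\inf_{\gamma\in\Gamma}\max_K\Phi\circ\gamma .$$

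**Theorem 2.** *Assume (L1), (L2), (R). Suppose that $c$ is finite and that $\Phi\circ\gamma_0<c$ on $K_0$. Then some sequence $(u_n)\subset\mathcal D$ satisfies (3). If $(PS)^{\mathcal D}_c$ holds, a subsequence converges to a critical point at level $c$.*

**Theorem 3.** *Suppose that (R) fails. Then, for either choice of $X$, there is an integrand satisfying (L1) and (L2) such that $\Phi>0$, $\inf_X\Phi=0$, and $\|\Phi'\|$ is bounded away from zero on the set of all points of Gâteaux differentiability. Hence Theorems 1 and 2 are false for this $V$.*

**Remarks.** (4) A sequence in $\mathcal D$ satisfying (3) satisfies the inequalities in both $(PS)^*_{c,+}$ and $(PS)^*_{c,-}$. Also $\Phi'(u_n)\in\partial\Phi(u_n)$, and the weak slope at $u_n$ is at most $\|\Phi'(u_n)\|$. Thus $(PS)^{\mathcal D}_c$ follows from either half of $(PS)^*_c$, from the conditions of [5, 10], and from their Cerami versions.

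(5) At the infimum, Theorem 1(ii) shows conversely that $(PS)^{\mathcal D}_c$ implies all these conditions. By Theorem 3, this implication depends on (R).

(6) The weak condition $[PS]^*_c$ of [11, Theorem 2] also applies to the sequence in Theorem 2. Under our hypotheses, that theorem therefore extends to minimax levels too.

Proposition 3 of [11] asserts that $(PS)^*_c$ is equivalent to Chang's condition. Its proof treats $\Phi^0(u;\cdot)$ as linear, and part (a) below shows that the assertion fails in general. Part (b) shows that our condition is strictly weaker than Chang's even within our class.

**Proposition 4.** (a) *There is a Lipschitzian function on $\mathbb R^2$ which satisfies $(PS)^*_0$ but not Chang's condition at $0$, and for which $0$ is a mountain pass value but not a critical value.*

(b) *For $m=1$, $N=2$ and $X=W^{1,p}(\Omega)$, there is an integrand satisfying (L1) such that $\inf_{\mathcal D}(1+\|v\|)\|\Phi'(v)\|>0$, while $\Phi$ has an unbounded set of critical points at level $0$.*

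## 3. Applications

Here $m=1$, the function $g:\Omega\times\mathbb R\to\mathbb R$ is Borel, and $G(x,s)=\int_0^sg(x,t)\,dt$. For $N\ge2$ we take $V=\mathbb M$.

**Application 1.** Consider
$$-\operatorname{div}\mathcal A(x,\nabla u)=g(x,u)+f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega .$$
Let $F(x,P)$ be Borel and locally Lipschitzian in $P$, with $F(x,0)=0$. Let $\mathcal A$ be Borel and equal to $F_P$ for a.e. $(x,P)$. Assume, for some $c_0>0$, that
$$F\ge c_0|P|^p-C,\qquad |\mathcal A|,\ |F_P|\le C(1+|P|^{p-1}),$$
the last bound holding wherever $F_P$ exists. Neither continuity nor monotonicity of $\mathcal A$ is required.

**Theorem 5.** *If $N\ge2$ and $g$ is bounded, then for every $f\in W^{-1,p'}(\Omega)$ there are $u_n\in C^\infty(\overline\Omega)$, vanishing on $\partial\Omega$, such that*
$$-\operatorname{div}\mathcal A(x,\nabla u_n)-g(x,u_n)\to f\quad\text{strongly in }W^{-1,p'}(\Omega).$$

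*Proof.* Write $f=-\operatorname{div}f_1$ with $f_1\in L^{p'}$. The integrand $L=F-G-f_1\cdot P$ satisfies (L1) with $q=p$, and $\Phi$ is bounded below on $W_0^{1,p}$ by Poincaré's inequality. Choose $\mathcal R$ inside the set where $F_P=\mathcal A$ and $G_s=g$. Then apply Theorem 1(i) and (2). ∎

**Remark.** The theorem is false for $N=1$. Take $\Omega=(0,1)$, $p=2$, $g=0$, $f=-1$ and $\mathcal A(P)=P+\operatorname{sign}P$. The conclusion would give constants $t_n$ with $\mathcal A(u_n')-x-t_n\to0$ in $L^2$. Now $u_n'=\beta(\mathcal A(u_n'))$, where $\beta(t)=(|t|-1)_+\operatorname{sign}t$, and $\int u_n'=0$. Hence a subsequence of $(t_n)$ converges to some $t$ with $\int_0^1\beta(x+t)\,dx=0$. But $\mathcal A$ takes no values with modulus in $(0,1)$, so $|x+t|\ge1$ on $(0,1)$, and this integral cannot vanish.

**Application 2.** Consider the problem with a dry friction term
$$-\Delta u-\operatorname{div}\frac{\nabla u}{|\nabla u|}=g(x,u)\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,$$
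and its functional $\Phi(u)=\int_\Omega\frac12|\nabla u|^2+|\nabla u|-G(x,u)\,dx$ on $H^1_0(\Omega)$. Assume that $g(x,s)=o(s)$ as $s\to0$, uniformly in $x$. Assume also that, for some $q\in(2,2^*)$, $\nu>2$ and $c_0>0$,
$$|g|\le C(1+|s|^{q-1}),\qquad c_0|s|^\nu-C\le\nu G\le sg+C .$$

**Theorem 6.** *If $N\ge2$, then $\Phi$ has a critical point $u\ne0$ with the following property. There are $u_n\in H_0^1\cap C^\infty(\overline\Omega)$, with $\nabla u_n\neq0$ a.e., such that $u_n\to u$ in $H_0^1$ and*
$$-\Delta u_n-\operatorname{div}\frac{\nabla u_n}{|\nabla u_n|}-g(x,u_n)\to0\quad\text{strongly in }H^{-1}.$$

*Proof.* As in [2], $\Phi(0)=0$, $\Phi$ has a positive lower bound on a small sphere, and $\Phi\to-\infty$ along rays. So the mountain pass level $c$ is positive. Choose $\mathcal R$ inside the set where $P\ne0$ and $G_s=g$, and let $(u_n)$ be given by Theorem 2. The inequality
$$\nu\Phi(u_n)-\langle\Phi'(u_n),u_n\rangle\ge(\tfrac\nu2-1)\|\nabla u_n\|_2^2-C$$
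shows that $(u_n)$ is bounded. We may therefore assume that it converges in $L^q$. Since $P/|P|$ is monotone,
$$\|\nabla(u_n-u_k)\|_2^2\le\langle\Phi'(u_n)-\Phi'(u_k),u_n-u_k\rangle+C\|u_n-u_k\|_q\to0 .$$
The limit $u$ is critical and $\Phi(u)=c>0$. ∎

**Remark.** The existence of a nonzero critical point also follows from [5]. The additional information is the approximation by the single-valued equation, even where $\nabla u$ vanishes on a set of positive measure.

## 4. Proofs of Main Results

We assume (L1) throughout. Put
$$Y=L^q(\Omega;\mathbb R^m)\times L^p(\Omega;\mathbb M),\qquad Tu=(u,\nabla u).$$
Call $y\in Y$ *regular* if $(x,y(x))\in\mathcal R$ a.e., and then write $Z(y)=\nabla L(\cdot,y(\cdot))\in Y^*$. Formula (2) reads $\Phi'(v)=T^*Z(Tv)$.

Fix $w_0\in C^\infty(\overline\Omega)$, positive in $\Omega$ and zero on $\partial\Omega$. For $z=(t,B)\in\mathbb R^d$ put $\psi_z(x)=w_0(x)(t+Bx)$. For each $x\in\Omega$ the map $z\mapsto T\psi_z(x)$ is a linear automorphism of $\mathbb R^d$. Fubini's theorem therefore gives
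$$v+\psi_z\in\mathcal D\ \text{ for a.e. }z,\quad\text{whenever }v\in X\cap C^\infty(\overline\Omega).\tag{4}$$

**Lemma 7.** *$\Phi$ is Lipschitzian on bounded sets, $\mathcal D$ is dense, and (2) is a Fréchet derivative at each $v\in\mathcal D$.*

*Proof.* Density follows from (4). For $k=(k^s,k^P)$ and $\bar e=e(x,y)+e(x,k)$, (L1) gives
$$|L(x,y+k)-L(x,y)|\le C\big(\bar e^{1/q'}|k^s|+\bar e^{1/p'}|k^P|\big).\tag{5}$$
Hölder's inequality yields the Lipschitz property.

Let $y$ be regular and $k_n\to0$ in $Y$. It suffices to argue along a subsequence for which $k_n\to0$ a.e. and $e(\cdot,y)+e(\cdot,k_n)\le e_*\in L^1$. Then
$$|L(x,y+k_n)-L(x,y)-Z(y)\cdot k_n|=r_n\big(e_*^{1/q'}|k_n^s|+e_*^{1/p'}|k_n^P|\big),$$
where the functions $r_n$ are uniformly bounded and tend to zero a.e. By Hölder's inequality and dominated convergence, the integral is $o(\|k_n\|_Y)$. ∎

The next lemma is a substitute for continuity of $Z$.

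**Lemma 8.** *Given a regular $y$ and $\varepsilon>0$, there is $\delta>0$ with the following property. If $v\in X$, $E\subset\Omega$ is measurable and $\|1_E(Tv-y)\|_Y<\delta$, then some $v'\in\mathcal D$ satisfies*
$$\|v'-v\|<\varepsilon,\qquad\|1_E(Z(Tv')-Z(y))\|_{Y^*}<\varepsilon .$$

*Proof.* Let $Q(t,A)=|t|^{q'}+|A|^{p'}$. Choose $\varepsilon'>0$ so that $\int Q(\zeta)<\varepsilon'$ implies $\|\zeta\|_{Y^*}<\varepsilon$. For $0<r\le1$ and $k\in\mathbb R^d$, let $i_r(x,k)$ be the mean over $|z|<r$ of
$$Q\big(\nabla L(x,k+T\psi_z(x))-\nabla L(x,y(x))\big).$$
For fixed $x$, this is the mean of a locally bounded function over an ellipsoid centred at $k$. It is therefore continuous in $k$. It is bounded by $C(e(x,k)+e(x,y(x)))$, and $i_r(x,y(x))\to0$ a.e. as $r\to0$ by the Lebesgue point property.

By dominated convergence, fix $r$ so that $\int i_r(x,y)\,dx<\varepsilon'$ and $\|\psi_z\|<\varepsilon/2$ for $|z|<r$. The functional $y'\mapsto\int i_r(x,y')\,dx$ is continuous on $Y$. So it remains below $\varepsilon'$ on some ball $\|y'-y\|<\delta$.

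Now let $v,E$ be as stated. After moving $v$ by less than $\varepsilon/2$, we may assume that it is smooth and still satisfies the hypothesis. Taking $y'=y+1_E(Tv-y)$, we find that
$$\int_EQ\big(Z(Tv+T\psi_z)-Z(y)\big)\,dx<\varepsilon'$$
for a set of $z$ of positive measure in $\{|z|<r\}$. By (4), one of them gives $v'=v+\psi_z\in\mathcal D$. ∎

We first deal with nonsmoothness in $s$ alone. This step is a convexification argument in the spirit of [6, 13, 14].

**Lemma 9.** *Suppose that $L_P$, where it exists, agrees with a function continuous in $y$. If $\xi\in\partial\Phi(u)$, there are $v_n\in\mathcal D$ with $v_n\to u$ and $\|\Phi'(v_n)-\xi\|\to0$.*

*Proof.* Let $S\subset Y^*$ be the set of weak limits of sequences $Z(Tv_n)$ with $v_n\in\mathcal D$ and $v_n\to u$. Closed balls of $Y^*$ are weakly compact and weakly metrizable, so $S$ is nonempty and weakly compact. Every $\zeta\in S$ satisfies
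$$|\zeta^s|\le e(\cdot,Tu)^{1/q'},\qquad|\zeta^P|\le e(\cdot,Tu)^{1/p'}.\tag{6}$$

*The set $S$ is convex.* Let $\zeta_1,\zeta_2\in S$ come from sequences $v_n^1,v_n^2$. Take $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$. Then $v_n=\chi v_n^1+(1-\chi)v_n^2\to u$. Let $y_n$ be the regular field equal to $Tv_n^1$ on $\{\chi=1\}$ and to $Tv_n^2$ elsewhere. On $E=\{\chi=0\}\cup\{\chi=1\}$ we have $\nabla\chi=0$, so $Tv_n=y_n$ there.

Apply Lemma 8 to $y_n,v_n,E$ with $\varepsilon=1/n$, and extract a weak limit. We obtain $\zeta_\chi\in S$ equal to $\zeta_1$ on $\{\chi=1\}$ and to $\zeta_2$ on $\{\chi=0\}$. By smoothing the indicators of fine parallel slabs, choose $\chi_j$ tending weak\* to $\frac12$ in $L^\infty$, with $|\{0<\chi_j<1\}|\to0$. By (6), $\zeta_{\chi_j}\rightharpoonup\frac12(\zeta_1+\zeta_2)$. Since $S$ is weakly closed, it is convex.

*We have $\xi\in T^*S$.* Let $v,h\in X$ be smooth. By (4) and Fubini's theorem, for a.e. $z$ the point $v+\psi_z+th$ belongs to $\mathcal D$ for a.e. $t$. Integrate the derivative along these lines, let $z\to0$, and use the density of smooth $v$. This gives
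$$\Phi^0(u;h)\le\max_{\zeta\in S}\langle T^*\zeta,h\rangle .$$
By continuity the inequality holds for all $h\in X$. Separation then gives $\xi\in T^*S$. Thus $\Phi'(v_n)\rightharpoonup\xi$ for some $v_n\in\mathcal D$ with $v_n\to u$.

*The convergence is strong.* The fields $L_P(x,Tv_n)$ converge in $L^{p'}$, by continuity and (L1). The functions $|L_s(x,Tv_n)|^{q'}$ are equi-integrable. Hence the $L_s(x,Tv_n)$ are approximated in $L^{q'}$, uniformly in $n$, by their truncations. Bounded subsets of $L^\infty$ are relatively compact in $X^*$, because $X\subset L^1$ compactly. So $(\Phi'(v_n))$ is relatively compact in $X^*$. ∎

The rank condition is used only in the following lemma.

**Lemma 10.** *Assume (R). Let $\zeta_1,\dots,\zeta_k\in Y^*$ have differences with values in $\mathbb R^m\times V$, and let $\theta_i\ge0$ with $\sum\theta_i=1$. For every $\varepsilon>0$ there is a measurable partition $(E_i)$ of $\Omega$ such that*
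$$\Big\|T^*\Big(\sum1_{E_i}\zeta_i-\sum\theta_i\zeta_i\Big)\Big\|_{X^*}<\varepsilon .$$

*Proof.* By induction it suffices to treat $k=2$. We must then make $T^*((1_E-\theta)\zeta)$ small, where $\zeta=\zeta_1-\zeta_2$ and $\theta=\theta_1$.

Since $|1_E-\theta|\le1$, we may replace $\zeta$ by an approximation in $Y^*$. So assume that $\zeta$ is a finite sum of terms $\chi(x)(t,A)$, with $(t,A)\in\mathbb R^m\times V$ and with functions $\chi\in C_c^\infty(\Omega)$ having disjoint supports. We define $E$ separately on each support.

By (R), there is a unit vector $\nu$ with $A\nu=0$. Let $h$ be the $1$-periodic function equal to $1_{[0,\theta)}-\theta$ on $[0,1)$. On $\operatorname{supp}\chi$ define $E$ by $1_E(x)-\theta=h(j\nu\cdot x)$. The matrix field $h(j\nu\cdot x)A$ has zero distributional divergence. Hence, for $\varphi\in X$,
$$\int h(j\nu\cdot x)\,\chi\,(t\cdot\varphi+A:\nabla\varphi)\,dx=\int h(j\nu\cdot x)\,(\chi t-A\nabla\chi)\cdot\varphi\,dx .$$
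The function $h$ has a bounded primitive. Integration by parts in the direction $\nu$ therefore bounds the right side by $C\|\varphi\|/j$. Take $j$ large. ∎

For $0<\rho\le\frac14$, let $\phi_\rho$ be a smooth probability density on $V$ supported in $\{|B|<\rho\}$. Put
$$L^\rho(x,s,P)=\int_VL(x,s,P+B)\,\phi_\rho(B)\,dB,$$
with $L^\rho=L$ if $V=\{0\}$. Let $\Phi^\rho$ be the corresponding functional. By (5), $L^\rho$ satisfies (L1) with larger $a,b$, and
$$\Phi^\rho\to\Phi\quad\text{uniformly on bounded sets as }\rho\to0.\tag{7}$$
The main step is to realize the generalized gradients of $\Phi^\rho$, up to a uniformly small error, as derivatives of $\Phi$.

**Lemma 11.** *Assume (L2) and (R). For each $R>0$ there are numbers $\delta_R(\rho)$, tending to $0$ with $\rho$, such that the following holds. If $\|u\|\le R$ and $\xi\in\partial\Phi^\rho(u)$, then some $v\in\mathcal D$ satisfies*
$$\|v-u\|+\|\Phi'(v)-\xi\|\le\delta_R(\rho).$$

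*Proof.* For $V=\{0\}$ this follows from Lemma 9, so let $V\neq\{0\}$. Constants $C$ below may depend on $R$, but not on $u,\xi,\rho$.

*Step 1: an average of gradients.* The distributional derivatives of $L(x,\cdot)$ along $V^\perp$ are given by the continuous function $H$, so they are classical derivatives. It follows that $L^\rho$ has continuous derivatives along $V^\perp$. Its derivatives along $V$ are continuous because they can be placed on $\phi_\rho$. Thus Lemma 9 applies to $L^\rho$.

In applying it, we choose the set that plays the role of $\mathcal R$ for $L^\rho$ inside
$$\{(x,s,P):\ (x,s,P+B)\in\mathcal R\text{ for a.e. }B\in V\}.$$
This Borel set has full measure. At its points, dominated convergence allows us to differentiate $L^\rho$ under the integral sign.

We obtain a smooth $w\in X$ with $\|w-u\|<\rho$, such that $y_B=Tw+(0,B)$ is regular for a.e. $B\in V$ and
$$\Big\|T^*\int_VZ(y_B)\,\phi_\rho(B)\,dB-\xi\Big\|<\rho .$$
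By the Hahn–Banach theorem, the integral lies in the closed convex hull of the $Z(y_B)$ with $|B|\le\rho$ and $y_B$ regular. So the same inequality holds with the integral replaced by a finite convex combination $\sum\theta_iZ(y_{B_i})$ of such fields.

*Step 2: a single field.* Replace the $V^\perp$-component of each $Z(y_{B_i})$ by that of $Z(y_{B_1})$. By (L2), the change is at most $2\omega(\rho)e(x,Tw)^{1/p'}$ pointwise. Lemma 10 applies to the modified fields and gives a partition $(E_i)$. Put
$$B(x)=\sum1_{E_i}(x)B_i,\qquad y=Tw+(0,B(\cdot)).$$
Then $y$ is regular and
$$\|T^*Z(y)-\xi\|\le C(\rho+\omega(\rho)).\tag{8}$$

*Step 3: realization by a function.* Let $\eta=\sqrt\rho$. Using disjoint compact subsets of the $E_i$ and cutoff functions, choose $\tilde B\in C_c^\infty(\Omega;\mathbb M)$ with
$$|\tilde B|\le\rho,\qquad\int_{\{\tilde B\ne B\}}e(x,Tw)\,dx<\eta .$$
Let $\tau$ be a $1$-periodic Lipschitzian function with $\tau'=1$ on $(0,1-\eta)$ and $\tau'=1-1/\eta$ on $(1-\eta,1)$. Put $\vartheta(x)=(\tau(x_1),\dots,\tau(x_N))$ and
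$$v_j=w+j^{-1}\tilde B(x)\vartheta(jx),\qquad\Omega_j=\{x\in\Omega:\ \tilde B(x)=B(x),\ D\vartheta(jx)=I\}.$$
As $j\to\infty$,
$$Tv_j=Tw+(0,\tilde B\,D\vartheta(jx))+o(1)\quad\text{in }L^\infty .$$
Hence $1_{\Omega_j}(Tv_j-y)\to0$ in $Y$. Also, for large $j$, we have $|Tv_j-Tw|\le C\rho/\eta=C\eta$ a.e.

The indicators of the sets $\{D\vartheta(jx)\ne I\}$ converge weak\* to a constant at most $N\eta$. So, for large $j$,
$$\int_{\Omega\setminus\Omega_j}e(x,Tw)\,dx\le C\eta .$$
For such $j$, increased if necessary, Lemma 8 gives $v\in\mathcal D$ with
$$\|v-v_j\|<\rho,\qquad\|1_{\Omega_j}(Z(Tv)-Z(y))\|<\rho .$$
On $\Omega\setminus\Omega_j$ we use the bound
$$e(x,Tv)+e(x,y)\le C\big(e(x,Tw)+|v-v_j|^q+|\nabla v-\nabla v_j|^p\big).$$
Its integral over $\Omega\setminus\Omega_j$ is at most $C\eta$. By (L1), it follows that
$$\|Z(Tv)-Z(y)\|\le\rho+C(\eta^{1/p'}+\eta^{1/q'}).$$
Together with (8) and $\|v-u\|\le C\eta$, this proves the lemma. ∎

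**Proof of Theorem 1.** (i) Choose $\varepsilon'$ and $0<\lambda'<\lambda$ with $\Phi(u)-c<\varepsilon'<\varepsilon$ and $\varepsilon'/\lambda'<\varepsilon/\lambda$. Let $U$ be the closed ball of radius $\lambda$ about $u$. By (7), $\Phi^\rho(u)<\inf_U\Phi^\rho+\varepsilon'$ for small $\rho$.

Ekeland's principle [12] gives $w$, with $\|w-u\|\le\lambda'$ and $\Phi^\rho(w)\le\Phi^\rho(u)$, which minimizes $\Phi^\rho+(\varepsilon'/\lambda')\|\cdot-w\|$ on $U$. Since $w$ is interior to $U$, some $\xi\in\partial\Phi^\rho(w)$ has $\|\xi\|\le\varepsilon'/\lambda'$. Apply Lemma 11 to $w$ and $\xi$. By (7) and Lemma 7, the resulting $v$ satisfies all three inequalities when $\rho$ is small.

(ii) Let $\Phi(u_n)<c+\varepsilon_n$ with $\varepsilon_n\to0$. Apply (i) with $\lambda_n=\sqrt{\varepsilon_n}\,(1+\|u_n\|)$. The points $v_n$ obtained satisfy (3), so a subsequence converges. Since
$$\|u_n-v_n\|<\sqrt{\varepsilon_n}\,(1+\|u_n\|),$$
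the corresponding subsequence of $(u_n)$ is bounded and has the same limit. This limit is a minimizer. ∎

**Proof of Theorem 2.** Let $\varepsilon=10\delta>0$ be so small that $\Phi\circ\gamma_0<c-5\delta$ on $K_0$. Choose $\gamma\in\Gamma$ with $\max\Phi\circ\gamma<c+\delta$, and put $R=3(1+\max\|\gamma\|)$. Let $\rho$ be so small that $\Psi=\Phi^\rho$ satisfies $|\Psi-\Phi|<\delta$ for $\|u\|\le R$. Put
$$\Sigma=\{u:\ \|u\|\le R,\ |\Psi(u)-c|\le3\delta\}.$$
We claim that $(1+\|u\|)\|\xi\|\le\varepsilon$ for some $u\in\Sigma$ and $\xi\in\partial\Psi(u)$. The argument is the pseudogradient construction of [5], with a weight.

Suppose that the claim is false. By separation, each $u\in\Sigma$ admits a vector $h_u$ such that the inequalities
$$\|h_u\|<1+\|v\|,\qquad\Psi^0(v;h_u)<-\varepsilon,\qquad\Psi(v)>c-4\delta$$
hold at $v=u$. By upper semicontinuity of $\Psi^0$, they hold for $v$ near $u$. Assign the vector $0$ to the open set $X\setminus\Sigma$. A locally Lipschitzian partition of unity then gives a locally Lipschitzian field $W$ such that:

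* $\|W(v)\|\le1+\|v\|$ and $\Psi^0(v;W(v))\le0$ everywhere;
* $\Psi^0(v;W(v))\le-\varepsilon$ on $\Sigma$;
* $W=0$ where $\Psi\le c-4\delta$.

The flow $\sigma_t$ of $W$ is global, fixes $\gamma_0(K_0)$, and does not increase $\Psi$. By Gronwall's inequality, orbits starting in $\gamma(K)$ stay in $\{\|u\|\le R\}$ for $0\le t\le1$. They start with $\Psi<c+2\delta$. They cannot remain in $\Sigma$ throughout this time, since $\Psi$ would then drop by $10\delta$. Hence $\Psi\circ\sigma_1\circ\gamma<c-3\delta$, and so $\Phi\circ\sigma_1\circ\gamma<c-2\delta$. As $\sigma_1\circ\gamma\in\Gamma$, this contradicts the definition of $c$, and the claim follows.

The radius $R$ does not depend on $\rho$. For small $\rho$, Lemma 11 therefore gives $v\in\mathcal D$ with
$$|\Phi(v)-c|\le\varepsilon,\qquad(1+\|v\|)\|\Phi'(v)\|\le2\varepsilon .$$
Letting $\varepsilon\to0$ proves (3). Finally, $\Phi'(u_n)\in\partial\Phi(u_n)$ and $\partial\Phi$ has closed graph, so every cluster point of $(u_n)$ is critical at level $c$. ∎

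**Proof of Theorem 3.** Let $A\in V$ have rank $N$, and choose $M\in\mathbb M$ with $A^{\mathsf T}M=I$. Then $A:\nabla(M\phi)=\operatorname{div}\phi$ for every vector field $\phi$.

Take $w\in C_c^\infty(\Omega;\mathbb R^m)$, not identically zero, and a ball $U$ with closure in $\Omega\setminus\operatorname{supp}w$. Put $f=\operatorname{sign}(A:\nabla w)$ off $U$. On $U$, let $f$ be a nonconstant affine function with $|f|\le1$. Define
$$L(x,s,P)=|A:P|-f(x)\,A:P+\frac{1_{\{w\ne0\}}(x)}{1+|s|^2}.$$
This satisfies (L1), and (L2) with $H=0$. We have $\Phi>0$, while $\Phi(tw)\to0$ as $t\to+\infty$.

Let $\Phi$ be Gâteaux differentiable at $v$. The one-sided derivatives in the directions $\pm\varphi$ have sum
$$2\int_{\{A:\nabla v=0\}}|A:\nabla\varphi|\,dx,$$
which must vanish. Choosing $\varphi\in C_c^\infty$ with $A:\nabla\varphi=1$ on $U$, we see that $\sigma=\operatorname{sign}(A:\nabla v)$ equals $\pm1$ a.e. on $U$.

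Let $\theta$ be $\sigma-f$ minus its mean over $U$, so that $|\theta|\le4$. Bogovskii's theorem [7] states that each $\theta\in L^p(U)$ of mean zero is the divergence of some $\phi\in W_0^{1,p}(U;\mathbb R^N)$ with $\|\phi\|\le C\|\theta\|_p$. Extend $\varphi=M\phi$ by zero. Then $\|\varphi\|\le C$ and
$$\langle\Phi'(v),\varphi\rangle=\int_U\theta^2\,dx\ge\min_{t\in\mathbb R}\int_U\operatorname{dist}(f+t,\{-1,1\})^2\,dx>0 .$$
Both bounds are independent of $v$. Thus $(PS)^{\mathcal D}_0$ holds vacuously, although the infimum is not attained. The infimum is the minimax value for $K$ a point and $K_0=\emptyset$. ∎

**Proof of Proposition 4.** (a) Put $\Phi(t,r)=\alpha(t)-|r|$, with $\alpha$ as in (1). The function $\alpha$ is positive and piecewise affine with slopes $\pm1$. It satisfies $\alpha(4n)=1/n$ and $\alpha\le3$ on $[4,\infty)$, and its local maxima have values above $2$.

At every point, $\Phi$ decreases at unit rate in some direction. At every point with $\Phi<1$, it also increases at unit rate in some direction: vary $r$ if $r\ne0$, and vary $t$ if $r=0$. So $(PS)^*_0$ holds vacuously. On the other hand, $0\in\partial\Phi(4n,0)$ and $\Phi(4n,0)\to0$, so Chang's condition fails.

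We have $\Phi(4,\pm2)=-1$, and every path between these points crosses $\{r=0\}$, where $\Phi>0$. The polygonal path through $(4,-4)$, $(4n,-4)$, $(4n,4)$ and $(4,4)$ has maximum $1/n$. The mountain pass value is therefore $0$. All critical points lie on $\{r=0\}$, so this value is not critical.

(b) Let $0<\kappa<1$ be small and $\tau(t)=\operatorname{dist}(t,\mathbb Z)$. For $n\ge1$ put
$$\ell_n=\kappa4^{-n},\qquad I_n=(2\cdot4^{-n},3\cdot4^{-n})+\mathbb Z,\qquad E_n=\{x\in\Omega:\tau'(x_1/\ell_n)=1\},$$
and define
$$L(x,s,P)=\sum_n1_{E_n}(x)\min\{|P_1|,\ \kappa\operatorname{dist}(s,\mathbb R\setminus I_n)\}-\tfrac12P_1 .$$
The $I_n$ are disjoint, so $|L_s|\le\kappa$ and $|L_P|\le\frac32$.

Let $k$ be an integer and $h$ a smooth function. At the constant function $k+\frac52 4^{-n}$, the one-sided derivative of $\Phi$ along $h$ is
$$\int_{E_n}|\partial_1h|-\frac12\int_\Omega\partial_1h\ \longrightarrow\ \frac12\int_\Omega(|\partial_1h|-\partial_1h)\ge0\qquad(n\to\infty).$$
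Hence $\Phi^0(k;\cdot)\ge0$. Every integer constant is thus a critical point at level $0$.

Choose smooth $1$-periodic functions $\theta_n$ with disjoint supports, such that $0\le\theta_n\le1$, $\theta_n=1$ on $I_n$, and $|\theta_n'|\le C4^n$. Given $v\in\mathcal D$, put
$$\varphi=x_1-\sum_n\theta_n(v)\,\ell_n\,\tau(x_1/\ell_n).$$
This function is Lipschitzian, with $|\varphi-x_1|\le\kappa$ and $\|\varphi\|\le C(1+\|v\|)$. On $\bigcup_n(E_n\cap\{v\in I_n\})$ we have $\nabla\varphi=0$. Almost everywhere else, $L_P(x,Tv)=(-\frac12,0)$. The divergence theorem gives
$$\langle\Phi'(v),\varphi\rangle=\int_\Omega L_s\varphi-\frac12\int_\Omega\partial_1\varphi=-\frac12|\Omega|+O(\kappa),$$
uniformly in $v$. For small $\kappa$, this bounds $(1+\|v\|)\|\Phi'(v)\|$ away from zero. ∎
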